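# Simplifying the LP Analysis of Partial Enumeration using Row Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-order energy can be made pairwise by treating each patch of variables as a single node. Olsson, Ulén, Boykov and Kolmogorov proved that Schlesinger's LP for this pairwise energy is equivalent to the maximal LP relaxation of the original one. We give a proof that needs no calculation. After clearing denominators, a node variable is a table of labelings and an edge variable is a matching between the rows of two tables. The two relaxations then state the same condition: one requires certain multisets to be equal, and the other requires their elements to be matched. The proof covers the full theorem and also shows that the equivalence preserves denominators.

## 1. Introduction

Solvers for pairwise energies are widely available, so high-order problems are often converted to pairwise form. The lower bound obtained in this way depends on the conversion. For *partial enumeration*, Olsson et al. [1] determined the bound exactly. Under a connectivity condition, it is that of the relaxation enforcing every marginalization constraint inside the patches [1, Theorem A.3].

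Their proof constructs two mappings between the feasible sets. The first is justified in three cases, two of which rearrange double sums. The second uses the product formula

$$
\tau_{\alpha\beta}(x,y)=\frac{\tau_\alpha(x)\,\tau_\beta(y)}{\tau_{\alpha\cap\beta}(x_{\alpha\cap\beta})}. \tag{1}
$$

It needs a separate case for zero denominators and a further computation to check the marginals.

We replace these computations, in both directions, with one observation: *two multisets are equal exactly when their elements can be matched in equal pairs.* The only outside fact we use is that a rational polytope is the convex hull of its vertices, which are rational.

This note provides:

- a short proof of the equivalence theorem under its original hypotheses;
- a refinement in which all variables are multiples of $1/N$, whose case $N=1$ is the consistency proposition of [1];
- a short proof of the companion theorem of [1] on redundant constraints.

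Section 2 states the results and discusses earlier work. The proofs are in Section 3.

## 2. Relaxations on patches and related work

Let $V$ be a finite set of variables with finite non-empty label sets $\mathcal L_i$. For $\alpha\subseteq V$ put $\mathcal L_\alpha=\prod_{i\in\alpha}\mathcal L_i$, so that the empty set has exactly one labeling. We write $x_\gamma$ for the restriction of a labeling $x$ to $\gamma$, and $x\sim y$ if $x$ and $y$ agree on their common variables. Given a family $\mathcal C$ of subsets of $V$, called *clusters*, consider the energy

$$
E(x)=\sum_{\alpha\in\mathcal C}E_\alpha(x_\alpha). \tag{2}
$$

Costs may equal $+\infty$, with the convention $0\cdot\infty=0$.

**Partial enumeration.** Choose a graph $(\mathcal C,\mathcal E)$ on the clusters and give node $\alpha$ a label $X_\alpha\in\mathcal L_\alpha$. The pairwise energy is

$$
\hat E(X)=\sum_{\alpha\in\mathcal C}E_\alpha(X_\alpha)+\sum_{\{\alpha,\beta\}\in\mathcal E}P_{\alpha\beta}(X_\alpha,X_\beta), \tag{3}
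$$

where $P_{\alpha\beta}(x,y)$ is $0$ if $x\sim y$ and $+\infty$ otherwise. The condition imposed on the graph in [1] is:

> $(\ast)$ Whenever distinct clusters $\alpha,\beta$ intersect, the clusters containing $\alpha\cap\beta$ induce a connected subgraph.

**LP relaxations.** Both relaxations have *node variables* $(\tau_\alpha)_{\alpha\in\mathcal C}$, where $\tau_\alpha$ is a probability distribution on $\mathcal L_\alpha$. Both minimize

$$
\sum_{\alpha\in\mathcal C}\ \sum_{x\in\mathcal L_\alpha}E_\alpha(x)\,\tau_\alpha(x). \tag{4}
$$

They differ in their auxiliary variables and constraints. We denote the marginal of $\tau_\alpha$ on $\gamma\subseteq\alpha$ by $\tau_\alpha[\gamma]$.

**Definition 2.1.**

- *Schlesinger's LP* for (3) has, for each edge $\{\alpha,\beta\}\in\mathcal E$, a distribution $\tau_{\alpha\beta}$ on the pairs $(x,y)\in\mathcal L_\alpha\times\mathcal L_\beta$ with $x\sim y$. Its two marginals must be $\tau_\alpha$ and $\tau_\beta$. As in [1], pairs of infinite pairwise cost are omitted.
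- The *maximal LP* over $\mathcal C$ has a distribution $\tau_\gamma$ on $\mathcal L_\gamma$ for every set $\gamma$ contained in a cluster. It requires $\tau_\gamma[\delta]=\tau_\delta$ whenever $\delta\subset\gamma$.

The next statement is [1, Theorem A.3], with the last sentence added.

**Theorem 2.2.** *Assume $(\ast)$. A family of node variables extends to a feasible point of Schlesinger's LP if and only if it extends to a feasible point of the maximal LP. Hence there are cost-preserving mappings in both directions, and the two LPs have the same optimal value and the same optimal node variables. For every integer $N\ge1$, this remains true when all variables of both LPs are restricted to multiples of $1/N$.*

The companion result concerns Werner's relaxations [2]. Such a relaxation is given by a family $\mathcal F\supseteq\mathcal C$ of subsets of $V$ and a set $J$ of pairs $(\alpha,\beta)\in\mathcal F^2$ with $\beta\subset\alpha$. It minimizes (4) over distributions $(\tau_\alpha)_{\alpha\in\mathcal F}$ satisfying $\tau_\alpha[\beta]=\tau_\beta$ for all $(\alpha,\beta)\in J$.

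**Theorem 2.3.** *Assume that, for each non-empty $\gamma$ contained in a member of $\mathcal F$, the members containing $\gamma$ induce a connected subgraph of $(\mathcal F,J)$, with directions ignored. Then the feasible points of the relaxation $(\mathcal F,J)$ are exactly the restrictions to $\mathcal F$ of the feasible points of the maximal LP over $\mathcal F$.*

This is what the proof of [1, Theorem A.4] establishes. The statement printed there refers to the maximal LP over $\mathcal C$, which is the same LP when each member of $\mathcal F$ lies in a cluster. Otherwise the values can differ. For example, take three binary variables and charge $1$ for each pair with equal labels. The maximal LP over the three pairs has value $0$, while the maximal LP over the triple has value $1$.

**Other related work.** Clearing denominators is a known device. Ruozzi and Tatikonda [3] use it to identify rational LP solutions with labelings of graph covers, following work in coding theory. Thapper and Živný [4] use multisets to analyze the basic LP for valued constraints.

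Formula (1) is the classical way of gluing two distributions; see Vorob'ev [5]. The gluing statement for multisets, which is (a)⇔(b) below, appears in Atserias and Kolaitis [6, Lemma 2]. They derive it from (1) and the integrality of maximum flows. Their later paper [7] treats gluing over monoids through transportation problems. We argue in the opposite order to [6]: the integer case is immediate, and the real case follows by convexity.

Propagating agreement along a path, (b)⇒(c) below, and defining the auxiliary variables as marginals, (c)⇒(d), are taken from [1]. Related rules for redundant marginalization constraints appear in [8, 9]. Encoding (3) is also used by Montalbano et al. [10] to enforce a weighted form of pairwise consistency. We know of no earlier proof of the LP equivalence other than that of [1]. None of the results in [1–10] is assumed below.

## 3. Simple Table-based Analysis

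### 3.1. Proof of Theorem 2.2

**Reduction to tables.** Each feasible set is a bounded polyhedron defined by integer data. It is therefore the convex hull of its vertices, and these are rational [11]. So it suffices to prove the version with multiples of $1/N$, for every $N$. An arbitrary feasible point is then handled by writing it as a convex combination of vertices, converting each vertex, and taking the same combination.

Fix $N$, and represent a distribution $p$ by the multiset in which each outcome $x$ occurs $Np(x)$ times. Then:

- $\tau_\alpha$ is a *table* $T_\alpha$ with $N$ unordered rows and one column for each variable in $\alpha$.
- Its marginal $T_\alpha[\gamma]$ is obtained by deleting the columns outside $\gamma$ and keeping repeated rows.
- A feasible $\tau_{\alpha\beta}$ is a list of $N$ pairs $x\sim y$ whose first entries form $T_\alpha$ and whose second entries form $T_\beta$. That is, it matches the rows of $T_\alpha$ one-to-one with those of $T_\beta$ so that matched rows agree on $\alpha\cap\beta$ (Figure 1).

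$$
\begin{array}{cc c cc}
x_1&x_2&&x_2&x_3\\ \hline
0&\mathbf 0&\longleftrightarrow&\mathbf 0&0\\
1&\mathbf 0&\longleftrightarrow&\mathbf 0&1\\
1&\mathbf 1&\longleftrightarrow&\mathbf 1&0
\end{array}
$$

*Figure 1: Tables for $\alpha=\{1,2\}$ and $\beta=\{2,3\}$ with $N=3$. Each arrow carries mass $1/3$. Formula (1) would instead produce entries equal to $1/6$.*

**Equivalence.** We show that the following are equivalent for tables $(T_\alpha)_{\alpha\in\mathcal C}$, where extensions use multiples of $1/N$.

- **(a)** They extend to a feasible point of Schlesinger's LP.
- **(b)** $T_\alpha[\alpha\cap\beta]=T_\beta[\alpha\cap\beta]$ for all edges $\{\alpha,\beta\}\in\mathcal E$.
- **(c)** $T_\alpha[\alpha\cap\beta]=T_\beta[\alpha\cap\beta]$ for all $\alpha,\beta\in\mathcal C$.
- **(d)** They extend to a feasible point of the maximal LP.

(a)⇔(b). Two multisets are equal exactly when their elements can be matched in equal pairs.

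(b)⇔(c). Only (b)⇒(c) needs proof, and only for distinct clusters with $\gamma=\alpha\cap\beta\ne\varnothing$. By $(\ast)$, a path of clusters containing $\gamma$ joins $\alpha$ to $\beta$. By (b), consecutive tables on this path have the same marginal on their overlap, and hence on $\gamma$.

(c)⇔(d). Given (c), the table $T_\alpha[\gamma]$ is the same for all clusters $\alpha\supseteq\gamma$. Call it $T_\gamma$; for $\gamma\in\mathcal C$ this is the given table. If $\delta\subset\gamma\subseteq\alpha$, then $T_\gamma[\delta]=T_\alpha[\delta]=T_\delta$, so (d) holds. Given (d), both sides of (c) equal $T_{\alpha\cap\beta}$.

Since (4) depends only on the node variables, the theorem follows. ∎

### 3.2. Proof of Theorem 2.3

Let $\tau$ be feasible for $(\mathcal F,J)$. If $(\alpha,\beta)\in J$ and $\gamma\subseteq\beta$, then $\tau_\alpha[\gamma]=\tau_\beta[\gamma]$. By connectivity, $\tau_\alpha[\gamma]$ is therefore the same for all $\alpha\in\mathcal F$ containing $\gamma$. (For $\gamma=\varnothing$ this is automatic.) Call it $\tau_\gamma$; for $\gamma\in\mathcal F$ this is the given distribution.

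If $\delta\subset\gamma\subseteq\alpha$, then $\tau_\gamma[\delta]=\tau_\alpha[\delta]=\tau_\delta$. So the extended family is feasible for the maximal LP over $\mathcal F$. Conversely, every constraint of $(\mathcal F,J)$ is a constraint of that LP. ∎

## 4. Other Applications

### 4.1. Consistent Labelings

For $N=1$ each table is a single label $X_\alpha$. Statement (a) then says that all pairwise terms of (3) vanish. Statement (c) says that the labels agree on every overlap, that is, they are restrictions of one labeling of $V$. This recovers [1, Proposition A.1], which has a separate proof there.

For $N=2$, we find that half-integral solutions of either LP yield half-integral solutions of the other at the same cost.

### 4.2. Real-valued Solutions

The matching can also be carried out directly on real distributions, by indexing rows with $[0,1)$. Let $\gamma=\alpha\cap\beta$ and suppose that $\tau_\alpha[\gamma]=\tau_\beta[\gamma]=p$.

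Cut $[0,1)$ into intervals $I_z$ of lengths $p(z)$, for $z\in\mathcal L_\gamma$. Subdivide each $I_z$ in two ways:

- into intervals $A_x$ of lengths $\tau_\alpha(x)$, for the labelings $x$ with $x_\gamma=z$;
- into intervals $B_y$ of lengths $\tau_\beta(y)$, for the labelings $y$ with $y_\gamma=z$.

Set
$$
\tau_{\alpha\beta}(x,y)=\operatorname{length}(A_x\cap B_y).
$$
This vanishes unless $x\sim y$. Its marginals are $\tau_\alpha$ and $\tau_\beta$, because each of the two families partitions $[0,1)$. The construction is the classical north-west corner rule [12, Section 3.4.2], applied inside each $I_z$.

This gives (b)⇒(a) for real distributions. For (a)⇒(b), note that $x_\gamma=y_\gamma$ on the support of $\tau_{\alpha\beta}$, so the two have the same distribution. The other steps of Section 3.1 apply to distributions unchanged. Thus the mappings of Theorem 2.2 can be computed without decomposing a point into vertices.
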